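\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{When Is a Fitted Structured Vector Autoregression Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured vector autoregressive (VAR) models are usually fitted one row at a time, and in dimension $p$ an $s$-sparse row can be learned from about $s\log p$ samples. We ask how many samples are needed before the fitted model is stable. Throughout, the noise is Gaussian and the regularization parameter is set above the noise level, as in the usual theory. For stable models of order $d$ with bounded spectral constants, $\exp(O(\log^3 s))\log(dp)$ samples suffice for Lasso, and for Group Lasso and Sparse Group Lasso with groups of size at most $s$. No column sparsity is assumed. The cube is sharp. For Lasso on first-order models with $\|A\|_2\le\rho$ and well-conditioned stationary covariance, the worst-case sample size is $\exp(\Theta(\log^3 s/(1-\rho)))\log p$, provided that $s$ is large, $1/2\le\rho\le1-1/s$, and $p$ is large enough. For fixed $\rho$, hard thresholding lowers the cube to a square, and there we find the leading constant. Finally, we construct a norm within two percent of $L_1$ that needs a sample size polynomial in $p$. The proofs combine a locality property of false positives, interpolation of operator norms, and explicit feedback constructions.
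\end{abstract}

\section{Introduction}
\label{sec:intro}

A Gaussian VAR model of order $d$ describes a time series $x_t\in\mathbb{R}^p$ by
\begin{align}
\label{eq:var}
x_t=A_1x_{t-1}+\cdots+A_dx_{t-d}+\epsilon_t,
\end{align}
where the $\epsilon_t\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma\succ0$. When $p$ is large compared with the sample size $N$, each row of $[A_1\ \cdots\ A_d]$ is commonly estimated by least squares with a norm penalty. Melnyk and Banerjee \cite{mb16} study this estimator for a general norm. They assume that \eqref{eq:var} is stable, measure dependence through its spectral density, and express the error in terms of Gaussian widths.

The output of the procedure is itself a VAR model, and it is natural to ask whether that model is stable. If it is explosive, it has no stationary solution driven by past noise, and its iterated forecasts, impulse responses and bootstrap paths diverge. Accuracy of the rows does not settle the matter. The spectral assumptions protect against perturbations that are small in the Euclidean operator norm, and $p$ small row errors can point in the same direction.

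We show that for Lasso they can align, but only up to a limit that does not depend on $p$. Suppose that the rows are $s$-sparse, the spectral constants are bounded, and the regularization parameter is a sufficiently large constant times $\sqrt{\log(dp)/N}$. Once $N$ exceeds a constant times $s^4\log(dp)$, the operator norm of the error is at most $\exp(O(\log^2s))$ with high probability. The fit is stable once
\[
N\ \ge\ \exp\big(O(\log^3s)\big)\,\log(dp).
\]
In particular, for bounded $s$, order $\log(dp)$ samples suffice. For large $s$ and large enough $p$, neither exponent can be lowered. There are first-order models with a nilpotent transition matrix for which the error of every row is smaller than any fixed power of $1/s$, and yet the fitted model is explosive.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} fixes the setting. Section \ref{sec:theory} states the results, treats three special cases and outlines the arguments. Section \ref{sec:conc} concludes. Complete proofs are in Appendices \ref{app:basic}--\ref{app:amp}.

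\section{Related Work}
\label{sec:related}

Error bounds for $L_1$-based estimators of VAR models appear in \cite{bami15,koca15,han15}, and for general regularizers or constraints in \cite{mb16,wang23,tyagi23}. For row-sparse models, such bounds control individual rows or the Frobenius norm. Bounding the operator norm by the Frobenius norm gives stability when $N$ is of order $ps\log p$, which is outside the high-dimensional regime.

Work that needs the fitted dynamics therefore adds assumptions. Krampe, Paparoditis and Trenkler \cite[Assumption 1]{kpt23} require the maximal absolute row sum of the $k$-th power of the companion matrix to be at most of order $s\varphi^k$, with $\varphi<1$. The bootstrap theory of \cite{asw23} uses a condition of the same kind. Stability of the fit then follows by perturbation in the row-sum norm. This condition is not implied by the spectral assumptions: with $s$-sparse rows and $\|A\|_2=\rho$, the row sums of $A^k$ can grow like $(\rho\sqrt s)^k$ until they are polynomial in $p$. A second approach assumes that the columns are sparse as well and thresholds the estimate \cite{kp21}, as in covariance estimation \cite{bile08}. A third modifies the estimator to enforce stability \cite{jsk21}. We are not aware of an earlier stability guarantee for the row-wise estimator that is logarithmic in $p$ under row sparsity and spectral assumptions alone, or of a superpolynomial lower bound.

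Several of our tools are standard. The row-wise bound follows \cite{brt09,nrwy12}, and we identify minimizers by exhibiting a subgradient, as in \cite{wain09}. It is well known that correlated designs can force Lasso to select irrelevant variables \cite{zhyu06}, and that the number selected in one regression is of order $s$ \cite{brt09}. We need to know where these variables lie, and how many regressions can share one. For this we use a graph of large correlations, as in graphlet screening \cite{jzz14}. Our decay estimate on that graph is a nonlinear analogue of the decay of inverses of band matrices \cite{dms84}.

\section{Structured VAR Model}
\label{sec:model}

For a matrix $M$, let $\|M\|_q$ be its operator norm on complex $\ell_q$, so that $\|M\|_\infty$ is the maximal absolute row sum. Let $\|M\|_{\max}$ be its largest absolute entry and $\spr(M)$ its spectral radius. Logarithms are natural, and $p,s\ge2$ are integers.

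\subsection{Regularized Estimator}

We observe a stationary trajectory of a stable model \eqref{eq:var} and write it as $Y=XB+E$. The $N$ rows of $Y$, $X$ and $E$ are $x_t^T$, $(x_{t-1}^T,\ldots,x_{t-d}^T)$ and $\epsilon_t^T$. The $i$-th column $\beta_i\in\mathbb R^{dp}$ of $B$ is the $i$-th row of $[A_1\ \cdots\ A_d]$. Given a norm $R$ with dual $R^*$, let
\begin{align}
\label{eq:est}
\hat\beta_i\in\underset{\beta\in\mathbb R^{dp}}{\mathrm{argmin}}\ \frac1{2N}\|Y_{:,i}-X\beta\|_2^2+\lambda R(\beta),\qquad i=1,\ldots,p.
\end{align}
This is the estimator of \cite{mb16} with $\lambda_N=2\lambda$. Our statements hold for every choice of minimizers. Put $\Delta_i=\hat\beta_i-\beta_i$ and $\xi_i=X^TE_{:,i}/N$. We call $\lambda>0$ \emph{admissible} if it satisfies the usual condition
\[
\lambda\ge2\max_iR^*(\xi_i).
\]

\begin{definition}
The norm $R$ is \emph{$s$-compatible} with the model if each $\beta_i$ has at most $s$ nonzero entries and, for all $u$ and $i$,
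\begin{align}
\label{eq:compat}
\|u\|_1\le\sqrt s\,R(u),\qquad R(\beta_i+u)\ge R(\beta_i)+R(u)-2\sqrt s\,\|u\|_2.
\end{align}
It is an \emph{$s$-block norm} for the model if $R(u)=\sum_gR_g(u_g)$ over a partition into groups $g$ of size at most $s$, the norms $R_g$ satisfy $\|\cdot\|_2\le R_g\le\|\cdot\|_1$, and each $\beta_i$ is supported on groups of total size at most $s$.
\end{definition}

Lasso, Group Lasso and Sparse Group Lasso have this block form. Block norms are compatible. The first inequality in \eqref{eq:compat} is Cauchy--Schwarz within groups. For the second, if $S$ is the union of the groups supporting $\beta_i$, then $R(\beta_i+u)\ge R(\beta_i)+R(u)-2R(u_S)$ and $R(u_S)\le\sqrt s\|u\|_2$.

\subsection{Stability of the Fitted Model}

Let $\mathbf A\in\mathbb R^{dp\times dp}$ be the companion matrix of \eqref{eq:var}. Its first block row is $[A_1\ \cdots\ A_d]$, and it has identity blocks on the first subdiagonal. Define $\hat{\mathbf A}$ in the same way from \eqref{eq:est}, and put $\bm\Delta=\hat{\mathbf A}-\mathbf A$. The fit is \emph{stable} if $\spr(\hat{\mathbf A})<1$ and \emph{explosive} if $\spr(\hat{\mathbf A})>1$. We measure the stability of the true model by
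\[
K=\max_{\omega\in[0,2\pi]}\big\|(I-\mathbf Ae^{-\mathrm i\omega})^{-1}\big\|_2,
\]
which is $\Lambda_{\min}(\bm{\mathscr A})^{-1/2}$ in the notation of \cite{mb16}. When $d=1$ we write $A$ and $\hat A$.

Let $C$ be the covariance matrix of a row of $X$. Our matching bounds concern the class
\[
\mathcal V(p,s,\rho)=\Big\{\text{models with }d=1,\ s\text{-sparse rows},\ \|A\|_2\le\rho,\ \tfrac12I\preceq C\preceq2I\Big\},\qquad \tfrac12\le\rho<1.
\]

\subsection{Properties of Data Matrix $X$}

Let $\kappa\ge1$ satisfy $\kappa^{-1}I\preceq C\preceq\kappa I$. Let $\mathscr M$ bound the largest eigenvalue of the covariance matrix $Q_a$ of $Xa$ over all unit vectors $a$. The spectral constants $\mathscr L$ and $\mathscr M$ of \cite[Section 3.3]{mb16} provide such bounds, with $\kappa=\max\{\mathscr M,1/\mathscr L\}$. On $\mathcal V(p,s,\rho)$ we take $\kappa=2$ and $\mathscr M=4/(1-\rho)$, which is valid because $|(Q_a)_{tt'}|\le2\rho^{|t-t'|}$. With $\hat C=X^TX/N$, define the event
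\[
\mathcal E=\big\{\|\hat C-C\|_{\max}\le\eta\big\},\qquad\eta=\frac1{512\,\kappa s^2}.
\]

\begin{lemma}
\label{lem:prob}
There is an absolute constant $c_0$ such that if $N\ge c_0\kappa^3\mathscr Ms^4\log(dp)$, then with probability at least $1-4(dp)^{-2}$ the event $\mathcal E$ holds and $\max_i\|\xi_i\|_\infty\le4\kappa\sqrt{\log(dp)/N}$.
\end{lemma}

In that case every $\lambda\ge8\kappa\sqrt{\log(dp)/N}$ is admissible for Lasso, and every $\lambda\ge8\kappa\sqrt{s\log(dp)/N}$ is admissible for any $s$-compatible norm. The rest of the analysis is deterministic.

\section{Stability Guarantees}
\label{sec:theory}

We start with two lemmas. The first gives the usual row-wise bounds and replaces $\hat C$ by $C$ at the price of slightly larger noise.

\begin{lemma}
\label{lem:row}
Let $R$ be $s$-compatible, let $\mathcal E$ hold and let $\lambda$ be admissible. Then for each $i$,
\[
\|\Delta_i\|_2\le4\kappa\sqrt s\,\lambda,\qquad R(\Delta_i)\le16\kappa s\lambda.
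\]
Moreover, there is a vector $\zeta_i$ with $R^*(\zeta_i)\le\frac58\lambda$ such that $\Delta_i$ is the unique solution $\Delta$ of
\begin{align}
\label{eq:pop}
\zeta_i-C\Delta\in\lambda\,\partial R(\beta_i+\Delta).
\end{align}
\end{lemma}

The true model is stable in $\ell_2$, whereas the error is small in $\ell_\infty$. The Riesz--Thorin theorem \cite[Theorem 1.1.1]{belo76} lets us work between the two.

\begin{lemma}
\label{lem:interp}
Let $\theta\in[0,1]$ and $1/q=(1-\theta)/2$. Then $\|M\|_q\le\|M\|_2^{1-\theta}\|M\|_\infty^\theta$ for every matrix $M$. In particular, if $A$ has $s$-sparse rows and $\|A\|_2\le\rho$, then $\|A\|_\infty\le\rho\sqrt s$ and
\begin{align}
\label{eq:interp}
\spr(A+M)\le\|A+M\|_q\le\rho s^{\theta/2}+\|M\|_2^{1-\theta}\|M\|_\infty^\theta.
\end{align}
\end{lemma}

\subsection{Main Results}

The first theorem applies to any order $d$ and does not require $\mathbf A$ to be a contraction.

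\begin{theorem}
\label{thm:general}
Let $R$ be an $s$-block norm for a stable model \eqref{eq:var}. There are constants $c(\kappa)$ and $c(\kappa,K)$ such that on $\mathcal E$, for every admissible $\lambda$:
\begin{enumerate}
\item[(a)] $\|\hat{\mathbf A}-\mathbf A\|_2\le\exp\big(c(\kappa)\log^2s\big)$;
\item[(b)] if $\lambda\le\exp\big(-c(\kappa,K)\log^3s\big)$, then the fit is stable.
\end{enumerate}
\end{theorem}

Combine this with Lemma \ref{lem:prob}. If $N\ge\exp(c\log^3s)\log(dp)$, where $c$ depends only on $\kappa$, $\mathscr M$ and $K$, then with probability at least $1-4(dp)^{-2}$ the fit is stable for $\lambda=8\kappa\sqrt{s\log(dp)/N}$ and for every smaller admissible $\lambda$.

The second theorem bounds the worst-case spectral radius from both sides. It shows that both parts of Theorem \ref{thm:general} are sharp.

\begin{theorem}
\label{thm:lasso}
There are absolute constants $s_0,c_1,c_2>0$ with the following property. Let $R=\|\cdot\|_1$, $s\ge s_0$ and $\rho\in[1/2,1)$, and write $\ell=\log^2s+\log(1/\lambda)$.
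\begin{enumerate}
\item[(a)] For every model in $\mathcal V(p,s,\rho)$, on $\mathcal E$ and for every admissible $\lambda\le1/s$,
\[
\spr(\hat A)\le\rho\,\exp\Big(c_1\frac{\log^3s+\log s\,\log\ell}{\ell}\Big).
\]
\item[(b)] For every $p$ there is a model in $\mathcal V(p,s,\rho)$, with $A$ nilpotent and $\Sigma\succeq(1-\rho)I$, such that on $\mathcal E$ and for every admissible $\lambda$ with $(s^{\log s}/p)^{1/2}\le\lambda\le1/s$,
\[
\spr(\hat A)\ge\rho\,\exp\Big(c_2\frac{\log^3s}{\ell}\Big),\qquad\|\hat A-A\|_2\ge\exp(c_2\log^2s).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:N}
There are absolute constants $s_0,c_3,c_4,c_5>0$ such that the following holds for Lasso with $\lambda=17\sqrt{\log p/N}$, for all $s\ge s_0$ and $\rho\in[1/2,1)$.
\begin{enumerate}
\item[(a)] For every model in $\mathcal V(p,s,\rho)$, the fit is stable with probability at least $1-4p^{-2}$ if
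\[
N\ge\exp\Big(c_3\,\frac{\log^3s+\log s\,\log\frac1{1-\rho}}{1-\rho}\Big)\log p.
\]
\item[(b)] For the model of Theorem \ref{thm:lasso}(b), the fit is explosive with probability at least $1-4p^{-2}$ if $p\ge Ns^{\log s}$ and
\[
\frac{c_4s^4}{1-\rho}\,\log p\ \le\ N\ \le\ \exp\Big(c_5\,\frac{\log^3s}{1-\rho}\Big)\log p.
\]
\end{enumerate}
\end{corollary}

\subsection{Discussion}

The two exponents in Corollary \ref{cor:N} agree up to an absolute constant whenever $1-\rho\ge s^{-\log s}$, and in particular when $\rho\le1-1/s$. Throughout the range in part (b), Lemma \ref{lem:row} shows that every row has error $O(\sqrt{s\log p/N})$. Thus accuracy of the rows costs a polynomial in $s$ and $1/(1-\rho)$. For large enough $p$, stability costs more than any polynomial in $s$, and at least an exponential in $1/(1-\rho)$.

The cause is the bias of the penalty, accumulated across separately fitted rows. It is not a lack of information. If $\rho$ is known, one can replace $\hat A$ by the nearest matrix of operator norm at most $\rho$, with distance measured by the largest Euclidean row norm. This convex program returns a stable matrix and at most doubles the largest row error. However, it couples the rows and need not preserve sparsity.

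The lower bounds are worst-case statements and say nothing about typical models. The constant $s_0$ from our proof is far too large for simulation. We also do not treat values of $\lambda$ below the admissible range, which cross-validation may select.

\subsection{Special Cases}

\subsubsection{Uncorrelated Series and Thresholded Lasso}

One of the three logarithms is due to false positives. These do not occur when $C=I$. For general $C$ they are removed by the \emph{thresholded Lasso}, which sets to zero all entries of $\hat A$ of modulus at most $16\sqrt s\,\lambda$. In both cases we can find the leading constant.

\begin{theorem}
\label{thm:thresh}
Fix $\rho\in[1/2,1)$ and $\varepsilon\in(0,1)$, let $s\ge s_0(\rho,\varepsilon)$, and put $\ell_*=\log^2s/(4\log(1/\rho))$. Consider either \textup{(i)} Lasso on the models in $\mathcal V(p,s,\rho)$ with $C=I$, or \textup{(ii)} thresholded Lasso on all of $\mathcal V(p,s,\rho)$. On $\mathcal E$ and for admissible $\lambda$:
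\begin{enumerate}
\item[(a)] the fit is stable if $\log(1/\lambda)\ge(1+\varepsilon)\ell_*$;
\item[(b)] for every $p$ there is a model with $C=I$ whose fit is explosive whenever $p^{-1/2}\le\lambda\le s^{-2}$ and $\log(1/\lambda)\le(1-\varepsilon)\ell_*$.
\end{enumerate}
\end{theorem}

With $\lambda=17\sqrt{\log p/N}$ and $p$ large enough, the critical sample size is therefore
\[
N=\exp\Big((1+o(1))\frac{\log^2s}{2\log(1/\rho)}\Big)\log p,\qquad s\to\infty.
\]

\subsubsection{General Norms}

By \eqref{eq:compat}, the error set $\{u:R(\beta_i+u)\le R(\beta_i)+R(u)/2\}$ of an $s$-compatible norm has compatibility constant at most $4\sqrt s$. If $R$ is also close to $L_1$, the Gaussian width of its unit ball is close to that of the $L_1$ ball. The quantities used in \cite{mb16} then satisfy the same bounds as for Lasso, up to a factor close to one. They do not determine stability.

\begin{theorem}
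\label{thm:norm}
Fix $s\ge16$, $\rho\in[1/2,1)$ and $\varepsilon\in(0,1/4)$. Put $\alpha=1-2\log(1/\rho)/\log s\in[1/2,1)$ and let $p\ge p_0(s,\rho,\varepsilon)$. On $\mathcal E$ and for admissible $\lambda$:
\begin{enumerate}
\item[(a)] for every model in $\mathcal V(p,s,\rho)$ and every $s$-compatible norm, the fit is stable if $\lambda\le p^{-\alpha/2-\varepsilon}$;
\item[(b)] there are a model in $\mathcal V(p,s,\rho)$ with $C=I$ and an $s$-compatible norm with $|R(u)-\|u\|_1|\le\|u\|_1/64$ for all $u$, such that the fit is explosive whenever $p^{-\alpha/2+\varepsilon}\le\lambda\le\varepsilon/s$.
\end{enumerate}
\end{theorem}

The choice $\lambda=17\sqrt{\log p/N}$ is still admissible for this norm, with the probability in Lemma \ref{lem:prob}. It leads to a critical sample size $p^{\alpha+o(1)}$ on a model for which Lasso needs $O(\log p)$ samples.

\subsection{Proof Sketch}

\subsubsection{Upper Bounds}

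Join two variables when their covariance exceeds $\eta$ in modulus. Since $\|C\|_2\le\kappa$, the degrees in this graph are polynomial in $s$. We show that the energy of a fitted row decays geometrically with the distance from the large coefficients of the true row. The penalty makes the fit exactly zero once this energy is small. Hence every selected variable is within $O(\log s)$ steps of a large true coefficient.

A ball of that radius has $\exp(O(\log^2s))$ vertices. This limits the number of rows that can select a given variable, and gives the operator norm bound. In \eqref{eq:interp} we must take $\theta$ of order $(1-\rho)/\log s$ to keep the first term below one. The second term is then small when $\theta\log(1/\lambda)$ exceeds a multiple of $\log^2s$, which accounts for the third logarithm.

\subsubsection{Lower Bounds}

Soft thresholding turns a skewed vector with mean zero into a vector with nonzero mean. A block of $k$ variables carries order $k$ orthogonal skewed vectors, so order $k$ orthogonal inputs can produce the same output mean. We stack order $\log s$ layers of such blocks inside a well-conditioned covariance matrix. Then $\exp(\Theta(\log^2s))$ rows with disjoint supports all select one irrelevant variable, with the same sign.

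Each of these rows has entries of order $\lambda$, so it can be repeated at least order $1/(s\lambda^2)$ times without violating $\|A\|_2\le\rho$. We average all the resulting series along an $s$-ary tree and feed the average into the irrelevant variable. The tree has depth of order $\ell/\log s$ and loses a factor $\rho$ per level. The loop is open in the true model and closed in the fitted one.

\section{Conclusions}
\label{sec:conc}

Under row sparsity, bounded spectral constants and the usual theoretical tuning, Lasso and its group versions return a stable Gaussian VAR model from a sample that is logarithmic in the dimension. For Lasso, in the worst case and in high enough dimension, the dependence on sparsity is $\exp(\Theta(\log^3s))$. The guarantee uses the block structure of the norm, and it can fail for a norm close to $L_1$. The behavior of cross-validated fits remains open, as does the need for the term $\log\frac1{1-\rho}$ in Corollary \ref{cor:N}(a).

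\section*{Appendix}
\appendix

\section{Concentration and Row-wise Bounds}
\label{app:basic}

\subsection{Proof of Lemma \ref{lem:prob}}

For a centered Gaussian vector $Z$ with covariance $Q$, Lemma 1 of \cite{lama00} gives
\[
\mathbb P\Big[\big|\|Z\|_2^2-\mathrm{tr}\,Q\big|>2\|Q\|_F\sqrt y+2\|Q\|_2\,y\Big]\le2e^{-y}.
\]
Apply this to $Z=Xa$ with $y=4\log(dp)$, for the $(dp)^2$ vectors $a=e_j$ and $a=(e_j\pm e_k)/\sqrt2$, $j<k$. We have $\mathrm{tr}\,Q_a=Na^TCa\le\kappa N$, and so $\|Q_a\|_F^2\le\kappa\mathscr MN$. By polarization, outside an event of probability $2(dp)^{-2}$,
\[
\|\hat C-C\|_{\max}\le2\sqrt{\kappa\mathscr My/N}+2\mathscr My/N\le\eta.
\]

Next, $E_{ti}\sim\mathcal N(0,\Sigma_{ii})$ is independent of the past, which includes $X_{tj}$. Hence for every real $u$,
\[
\mathbb E\exp\Big(u\sum_tX_{tj}E_{ti}-\tfrac12u^2\Sigma_{ii}\sum_tX_{tj}^2\Big)=1.
\]
We have $\Sigma_{ii}\le\kappa$, and $\sum_tX_{tj}^2\le2\kappa N$ on $\mathcal E$. Markov's inequality gives $\mathbb P[|\xi_{ij}|>v,\ \mathcal E]\le2\exp(-Nv^2/(4\kappa^2))$. Take $v=4\kappa\sqrt{\log(dp)/N}$ and sum over the at most $(dp)^2$ pairs $(i,j)$. \hfill$\square$

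\subsection{Proof of Lemma \ref{lem:row}}

We drop the index $i$. By \eqref{eq:compat}, every matrix $M$ satisfies
\begin{align}
\label{eq:bil}
|\langle u,Mv\rangle|\le s\|M\|_{\max}R(u)R(v).
\end{align}
The optimality condition for \eqref{eq:est} is
\begin{align}
\label{eq:kkt}
\hat C\Delta=\xi-\lambda z,\qquad z\in\partial R(\hat\beta).
\end{align}
Convexity and \eqref{eq:compat} give $-\langle z,\Delta\rangle\le R(\beta)-R(\hat\beta)\le2\sqrt s\|\Delta\|_2-R(\Delta)$. Therefore
\[
0\le\langle\Delta,\hat C\Delta\rangle\le2\lambda\sqrt s\|\Delta\|_2-\tfrac\lambda2R(\Delta),
\]
and $R(\Delta)\le4\sqrt s\|\Delta\|_2$. By \eqref{eq:bil},
\[
\langle\Delta,\hat C\Delta\rangle\ge(\kappa^{-1}-16s^2\eta)\|\Delta\|_2^2\ge\|\Delta\|_2^2/(2\kappa).
\]
The two bounds of the lemma follow.

Put $\zeta=\xi-(\hat C-C)\Delta$. By \eqref{eq:bil}, $R^*(\zeta)\le\lambda/2+16\kappa s^2\eta\lambda\le\frac58\lambda$, and \eqref{eq:kkt} becomes \eqref{eq:pop}. For this fixed $\zeta$, \eqref{eq:pop} characterizes the minimizer of the strictly convex function $u\mapsto\frac12\langle u,Cu\rangle-\langle\zeta,u\rangle+\lambda R(\beta+u)$. Its solution is therefore unique. \hfill$\square$

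\section{Locality and Upper Bounds}
\label{app:upper}

\subsection{Locality of the selected variables}

Let $R$ be an $s$-block norm. Call two distinct groups $g,g'$ \emph{adjacent} if $|C_{jk}|>\eta$ for some $j\in g$ and $k\in g'$. Each column of $C$ has Euclidean norm at most $\kappa$, so each group has at most $s\kappa^2/\eta^2$ neighbors. Call $g$ a \emph{seed} of row $i$ if $|\beta_{ij}|>\lambda/(16\kappa\sqrt s)$ for some $j\in g$.

\begin{lemma}
\label{lem:local}
On $\mathcal E$ and for admissible $\lambda$, every group on which $\hat\beta_i$ is nonzero lies within graph distance $T_0=1+2\kappa^4\log(400\kappa^4s)$ of a seed of row $i$.
\end{lemma}

\noindent\emph{Proof.} We drop the index $i$. Write $\beta=\beta^0+\beta^1$, where $\beta^0$ is the restriction of $\beta$ to the seeds. Then $\|\beta^1\|_2\le\lambda/(16\kappa)$ and $R(\beta^1)\le s\lambda$. Put $u_0=\hat\beta-\beta^0=\Delta+\beta^1$. By Lemma \ref{lem:row},
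\[
\|u_0\|_2\le5\kappa\sqrt s\,\lambda,\qquad R(u_0)\le17\kappa s\lambda.
\]
For $l\ge1$, let $u_l$ be the restriction of $u_0$ to the groups at distance at least $l$ from the seeds, including those at infinite distance. On these groups $u_l$ equals $\hat\beta$. Since $R$ is a sum over groups, $\langle z,u_l\rangle=R(u_l)$, and \eqref{eq:kkt} gives $\langle u_l,\hat C\Delta\rangle\le-\frac\lambda2R(u_l)$. Now write
\[
\langle u_l,Cu_{l-1}\rangle=\langle u_l,\hat C\Delta\rangle+\langle u_l,(C-\hat C)\Delta\rangle+\langle u_l,C\beta^1\rangle-\langle u_l,C(u_0-u_{l-1})\rangle.
\]
By \eqref{eq:bil}, the second term is at most $\frac{16}{512}\lambda R(u_l)$. The third is at most $\frac\lambda{16}\|u_l\|_2\le\frac\lambda{16}R(u_l)$. The vector $u_0-u_{l-1}$ is supported at distance at most $l-2$, so the last term involves only entries of $C$ of modulus at most $\eta$. By \eqref{eq:bil}, its modulus is at most $\frac{17}{512}\lambda R(u_l)$. Altogether,
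\[
\langle u_l,Cu_{l-1}\rangle\le-\tfrac\lambda4R(u_l)\le-\tfrac\lambda4\|u_l\|_2.
\]
Splitting $u_{l-1}=u_l+(u_{l-1}-u_l)$ yields
\[
\kappa^{-1}\|u_l\|_2^2+\tfrac\lambda4\|u_l\|_2\le\kappa\,\|u_l\|_2\,\|u_{l-1}-u_l\|_2.
\]
The two parts of $u_{l-1}$ have disjoint supports. So if $u_l\ne0$, then
\[
\|u_{l-1}\|_2^2\ge(1+\kappa^{-4})\|u_l\|_2^2+\frac{\lambda^2}{16\kappa^2}.
\]
Iterating down to $u_0$ gives $25\kappa^2s\lambda^2\ge(1+\kappa^{-4})^{l-1}\lambda^2/(16\kappa^2)$. Since $\log(1+\kappa^{-4})\ge\kappa^{-4}/2$, this forces $l\le T_0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}

If every row of a matrix $M$ has at most $k$ nonzero entries, then $|(Mu)_i|^2\le k\sum_jM_{ij}^2|u_j|^2$. Summing over $i$ gives
\begin{align}
\label{eq:rowcol}
\|M\|_2^2\le k\max_j\sum_iM_{ij}^2.
\end{align}

(a) A ball of radius $T_0$ contains at most $V=(1+s\kappa^2/\eta^2)^{T_0}$ groups, and $\log V=O_\kappa(\log^2s)$. A row has at most $s$ seeds. By Lemma \ref{lem:local}, $\Delta_i$ therefore has at most $s+s^2V$ nonzero entries.

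We have $B^TCB\preceq\mathrm{Cov}(x_t)\preceq\kappa I$, so $\|B\|_2\le\kappa$ and $\sum_i\beta_{ij}^2\le\kappa^2$ for each $j$. A given group is thus a seed of at most $256\kappa^4s^2/\lambda^2$ rows. By Lemma \ref{lem:local}, $\hat\beta_{ij}\ne0$ for at most $256\kappa^4s^2V/\lambda^2$ indices $i$. For these indices $\Delta_{ij}^2\le16\kappa^2s\lambda^2$, and for the others $\Delta_{ij}=-\beta_{ij}$. Hence
\[
\sum_i\Delta_{ij}^2\le\kappa^2+4096\,\kappa^6s^3V,
\]
and \eqref{eq:rowcol} proves (a).

(b) By Parseval's identity, $\sum_{k\ge0}\|\mathbf A^ku\|_2^2\le K^2\|u\|_2^2$, and the same holds for $\mathbf A^T$. In particular $K\ge1$ and $\|\mathbf A\|_2\le K$. For unit vectors $u,v$,
\[
(m+1)\,|\langle v,\mathbf A^mu\rangle|\le\sum_{k=0}^m\|(\mathbf A^T)^kv\|_2\,\|\mathbf A^{m-k}u\|_2\le K^2.
\]
Thus $\|\mathbf A^m\|_2\le1/4$ for $m=\lceil4K^2\rceil$. The rows of $\mathbf A$ are $s$-sparse, so $\|\mathbf A\|_\infty\le K\sqrt s$. Apply Lemma \ref{lem:interp} with $\theta=\log2/(m\log(4K\sqrt s))$. Using (a), Lemma \ref{lem:row} and \eqref{eq:compat}, we get
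\[
\|\mathbf A^m\|_q\le\tfrac12,\qquad\|\mathbf A\|_q\le2K,\qquad\|\bm\Delta\|_q\le e^{c(\kappa)\log^2s}\,(16\kappa s^{3/2}\lambda)^\theta.
\]
Since $1/\theta=O_K(\log s)$, the assumption on $\lambda$ gives $\|\bm\Delta\|_q\le(3K)^{-m}/(4m)$ when $c(\kappa,K)$ is large enough. Telescoping gives $\|\hat{\mathbf A}^m-\mathbf A^m\|_q\le m(3K)^{m-1}\|\bm\Delta\|_q\le1/4$. Hence $\spr(\hat{\mathbf A})^m\le3/4$. \hfill$\square$

\subsection{The remaining upper bounds}

\noindent\textbf{Theorem \ref{thm:lasso}(a).} Take $G=\exp(c\log^2s)$, with an absolute constant $c$ so large that $\|\bm\Delta\|_2\le G$ and $32s\,e^{\log^2s}\le G$. Then $\|\bm\Delta\|_\infty\le32s\lambda\le Ge^{-\ell}$. Put $\theta=\log(G\ell)/\ell$. If $\theta\le1$, then for large $s$, \eqref{eq:interp} and $\rho\ge1/2$ give
\[
\spr(\hat A)\le\rho s^{\theta/2}+1/\ell\le\rho s^{\theta/2}e^{2/\ell}\le\rho s^\theta.
\]
If $\theta>1$, then $\spr(\hat A)\le\|\hat A\|_\infty\le\rho\sqrt s+32\le\rho s^\theta$. In both cases the claim follows. \hfill$\square$

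\medskip
\noindent\textbf{Corollary \ref{cor:N}(a).} For large $c_3$, Lemma \ref{lem:prob} applies and $\lambda\le1/s$. Put $u=c_1\log s/(1-\rho)$. For large $c_3$ we also have $\ell\ge2u(\log^2s+\log(2u))$. Since $\log\ell<\log(2u)+\ell/(2u)$, it follows that $u(\log^2s+\log\ell)<\ell$. Theorem \ref{thm:lasso}(a) gives $\spr(\hat A)<\rho e^{1-\rho}\le1$. \hfill$\square$

\medskip
\noindent\textbf{Theorem \ref{thm:thresh}(a).} Let $\tilde A$ be the fit in question, and write $\soft_\lambda(y)=\sign(y)(|y|-\lambda)_+$.

In case (i), \eqref{eq:pop} gives $\tilde A_{ij}=\soft_\lambda(A_{ij}+\zeta_{ij})$. This is within $\frac{13}8\lambda$ of $A_{ij}$, and it vanishes if $|A_{ij}|\le\frac38\lambda$. In case (ii), $|\Delta_{ij}|\le8\sqrt s\lambda$. A retained entry therefore has $|A_{ij}|\ge|\Delta_{ij}|$, and a removed entry has $|A_{ij}|\le24\sqrt s\lambda$. In both cases
\[
|\tilde A_{ij}-A_{ij}|\le\min\{5|A_{ij}|,\ 24\sqrt s\,\lambda\}.
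\]
Hence $\|\tilde A-A\|_\infty\le24s^{3/2}\lambda$, and $\|\tilde A-A\|_2\le5\sqrt s$ by \eqref{eq:rowcol}.

Take $\theta=2(1-\varepsilon/3)\log(1/\rho)/\log s$. Then $(24s^{3/2})^\theta=O(1)$ and $\lambda^\theta\le s^{-(1+\varepsilon/3)/2}$. By \eqref{eq:interp}, $\spr(\tilde A)\le\rho^{\varepsilon/3}+O(s^{-\varepsilon/6})$, which is below one for large $s$. \hfill$\square$

\medskip
\noindent\textbf{Theorem \ref{thm:norm}(a).} Lemma \ref{lem:row} gives $\|\bm\Delta\|_2\le\|\bm\Delta\|_F\le8\sqrt{ps}\,\lambda$ and $\|\bm\Delta\|_\infty\le32s^{3/2}\lambda$. Take $\theta=\max\{0,1-\alpha-\varepsilon\}$. The first term in \eqref{eq:interp} is then a constant below one. The second is at most $32s^{3/2}p^{(\alpha+\varepsilon)/2}\lambda\le32s^{3/2}p^{-\varepsilon/2}$. \hfill$\square$

\section{Closing a Feedback Loop}
\label{app:loop}

All three lower bounds use the same construction.

\begin{definition}
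An \emph{amplifier} consists of a finite set $J$, a subset $O\subseteq J$ with $1\le|O|\le s$, a symmetric matrix $C_J$ with $\|C_J-I\|_2\le1/4$, and a matrix $W$ with $n_0\ge1$ rows in $\mathbb R^J$. We require $\|W\|_2\le1/2$, and that each row of $W$ is $s$-sparse and sums to zero over $O$.
\end{definition}

Given an amplifier, put $D=1+\lfloor\log n_0/\log s\rfloor$, $b=\lfloor n_0/s^{D-1}\rfloor$ and $n=bs^{D-1}$. Then $1\le b<s$ and $n_0/2\le n\le n_0$. Take a rooted tree $\mathcal T$ of depth $D$, disjoint from $J$, whose root $o$ has $b$ children and whose other internal nodes have $s$ children. It has $n$ leaves and at most $1+2n_0$ nodes.

The \emph{loop model} has coordinates $J\cup\mathcal T$. Its transition matrix $A$ has the following rows.
\begin{itemize}
\item The row of an internal node with $k$ children has the entry $\rho/\sqrt k$ at each child.
\item The rows of the leaves are the first $n$ rows of $W$.
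\item The row of each $j\in O$ has the single entry $1/(2\sqrt{|O|})$ at $o$.
\item The rows of $J\setminus O$ are zero.
\end{itemize}
Put $C=C_J\oplus I$ and $\Sigma=C-ACA^T$.

The rows of $O$, the row of each internal node, and the rows of the leaves use disjoint sets of columns, across which $C$ is block diagonal. Hence $\|A\|_2\le\max\{1/2,\rho\}=\rho$. For the same reason, $ACA^T$ is block diagonal, with norm $1/4$ on $J$, $\rho^2$ on the internal nodes and at most $5/16$ on the leaves. Thus $\Sigma\succeq(1-\rho)I$, and $C$ is the stationary covariance. The loop model belongs to $\mathcal V(|J|+|\mathcal T|,s,\rho)$.

Since the rows of $W$ sum to zero over $O$, we have $e_i^TA^2=0$ for every leaf $i$. It follows that $A^{D+3}=0$. Membership in the class, the bound on $\Sigma$ and nilpotency are all preserved when we take independent direct sums of loop models and add white noise coordinates of unit variance.

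\begin{lemma}
\label{lem:loop}
Consider such a direct sum and one of its loop models. Let $R(u)=R_J(u_J)+\|u_{J^c}\|_1$ be $s$-compatible, let $\mathcal E$ hold, and let $\lambda\le1/(8\sqrt s)$ be admissible. Suppose that the fitted row of every leaf is nonnegative on $O$, with sum over $O$ at least $\mu\sqrt{|O|}$. If $G=\mu\sqrt{n_0}/3\ge1$, then $\|\hat A\|_2\ge G$ and
\begin{align}
\label{eq:loop}
\log\frac{\spr(\hat A)}\rho\ \ge\ \frac{\log s\,\log G}{\log n_0+3\log s}-8\sqrt s\,\lambda.
\end{align}
The same holds after hard thresholding at a level below $1/(4\sqrt s)$, if the thresholded leaf rows satisfy the hypothesis.
\end{lemma}

\noindent\emph{Proof.} Testing $\hat A$ against the normalized indicators of the leaves and of $O$ gives $\|\hat A\|_2\ge\mu\sqrt n\ge G$.

For a row $i\in J\cup\mathcal T$, relation \eqref{eq:pop} splits into one problem on $J$, one on each coordinate of $\mathcal T$, and one on the remaining coordinates. On any of these parts where $\beta_i$ vanishes, the solution is zero, because $R^*(\zeta_i)\le\lambda$. So the fitted rows of $J\setminus O$ vanish, and those of the leaves are supported on $J$. For $i\in O$ or $i$ an internal node, the fitted row is supported on the true support, where $A_{ij}\ge1/(2\sqrt s)$ and
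\[
\hat A_{ij}=\soft_\lambda(A_{ij}+\zeta_{ij})\ge A_{ij}-2\lambda\ge\phi A_{ij},\qquad\phi=1-4\sqrt s\,\lambda\ge\tfrac12.
\]
These entries survive thresholding at the stated level.

Consequently $\hat A$ is block triangular, and its restriction $M$ to $O\cup\mathcal T$ is a nonnegative diagonal block. Sum over the cycles that go from $o$ down to a leaf, then to $O$, and back to $o$:
\[
(M^{D+2})_{oo}\ \ge\ \phi^{D+1}\cdot n\cdot\frac{\rho^D}{\sqrt n}\cdot\frac\mu2\ \ge\ (\phi\rho)^{D+2}\,G.
\]
The spectral radius of a nonnegative matrix is at least each of its diagonal entries. Hence $\spr(\hat A)\ge\phi\rho\,G^{1/(D+2)}$. Finally, $D+2\le3+\log n_0/\log s$ and $\log\phi\ge-8\sqrt s\lambda$. \hfill$\square$

\section{Three Amplifiers}
\label{app:amp}

By Lemma \ref{lem:row}, to verify the hypothesis of Lemma \ref{lem:loop} it is enough to solve \eqref{eq:pop} on $J$, for each row $\beta$ of $W$ and for an arbitrary $\zeta$ with $R^*(\zeta)\le\frac58\lambda$.

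We use the following vectors. Let $U$ be a vector space over the field $\mathbb F_{16}$, with $k\ge16$ elements. It has $(k-1)/15\ge k/16$ linear hyperplanes $H$. Each contains a fraction $1/16$ of the points, and two distinct ones meet in a fraction $1/256$. Hence the vectors
\begin{align}
\label{eq:h}
h_H=\frac{\mathbf 1_U-16\cdot\mathbf 1_H}{\sqrt{15k}}\in\mathbb R^U
\end{align}
are orthonormal and orthogonal to $\mathbf 1_U$. Their entries have modulus at least $1/(4\sqrt k)$, and the entries of $\sign(h_H)$ have average $7/8$.

\subsection{Proof of Theorem \ref{thm:lasso}(b)}

\noindent\textbf{The covariance matrix.} Let $Q=16^5=1024^2$, $T=\lfloor\log s/\log Q\rfloor$ and $k_l=Q^{T-l}$ for $0\le l\le T$. We take $s$ large, so that $T\ge2$. The set $J$ is a disjoint union of blocks arranged in a rooted tree with levels $T,T-1,\ldots,0$. A block at level $l$ has $k_l$ elements.

The top block is a single variable $\star$ and has one child. A block at level $1\le l\le T-1$ is identified with a vector space over $\mathbb F_{16}$ and has one child for each hyperplane. The number $P$ of blocks at level $0$ satisfies
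\begin{align}
\label{eq:P}
\log P=\sum_{l=1}^{T-1}\log\frac{k_l-1}{15}=(1+o(1))\frac{\log^2s}{2\log Q},\qquad s\to\infty.
\end{align}

To each block $v$ other than the top one we attach two unit vectors. The first is $f_v=\mathbf 1_v/\sqrt{|v|}$. The second, $h_v$, is supported on the parent of $v$. It is $e_\star$ if the parent is the top block, and otherwise it is the vector \eqref{eq:h} of the hyperplane that indexes $v$. All these vectors together are orthonormal. Therefore
\[
C_J=I+\tfrac14\sum_v\big(f_vh_v^T+h_vf_v^T\big)
\]
satisfies $\|C_J-I\|_2=1/4$.

\medskip
\noindent\textbf{The rows.} Put $O=\{\star\}$ and fix a scale $\lambda_0\le1/s$. For each block $v$ at level $0$, let $W$ contain $r=\lfloor1/(36k_0\lambda_0^2)\rfloor$ copies of the row $3\lambda_0\mathbf 1_v$. These rows are $s$-sparse and vanish at $\star$, and $\|W\|_2=3\lambda_0\sqrt{k_0r}\le1/2$. This is an amplifier with $n_0=rP$, where $1/(72s\lambda_0^2)\le r\le\lambda_0^{-2}$.

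\medskip
\noindent\textbf{The fit.} Let $\lambda\le\lambda_0$, $\beta=3\lambda_0\mathbf 1_{v_0}$ and $\|\zeta\|_\infty\le\frac58\lambda$. We claim that the solution of \eqref{eq:pop} has $\Delta_\star\ge\lambda$.

Let $v_0,v_1,\ldots,v_T$ be the path from $v_0$ to the top, and let $S$ be the union of these blocks. For $l<T$ write $f_l=f_{v_l}$ and $h_l=h_{v_l}$. Define a sign vector $\sigma$ on $S$ by $\sigma=1$ on $v_0$ and $\sigma=\sign(h_{l-1})$ on $v_l$ for $l\ge1$. Put $w=\lambda\sigma-\zeta$ on $S$ and $w=0$ elsewhere. Then $\|w\|_\infty\le2\lambda$. For $l<T$, the average of $\sigma$ over $v_l$ is at least $7/8$, so
\[
\tfrac14\lambda\sqrt{k_l}\le\langle f_l,w\rangle\le2\lambda\sqrt{k_l},\qquad|\langle h_l,w\rangle|\le2\lambda\sqrt{k_{l+1}}=\tfrac1{512}\lambda\sqrt{k_l}.
\]
Let $(\varphi_l,\psi_l)$ solve $\varphi_l+\psi_l/4=-\langle f_l,w\rangle$ and $\psi_l+\varphi_l/4=-\langle h_l,w\rangle$. Then
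\[
-\varphi_l=\tfrac{16}{15}\big(\langle f_l,w\rangle-\tfrac14\langle h_l,w\rangle\big)\ge\tfrac18\lambda\sqrt{k_l},\qquad
|\psi_l|=\tfrac{16}{15}\big|\langle h_l,w\rangle-\tfrac14\langle f_l,w\rangle\big|\le\lambda\sqrt{k_l}.
\]
Our candidate, which is supported on $S$, is
\begin{align}
\label{eq:cand}
\Delta=-w-\tfrac14\sum_{l<T}\psi_lf_l-\tfrac14\sum_{l<T}\varphi_lh_l.
\end{align}
By orthonormality, $\langle f_l,\Delta\rangle=\varphi_l$ and $\langle h_l,\Delta\rangle=\psi_l$. For a block $v$ off the path, $\langle f_v,\Delta\rangle=0$ and $\langle h_v,\Delta\rangle=-\langle h_v,w\rangle$. Hence
\[
\zeta-C_J\Delta=\zeta+w+\tfrac14\sum_{v\text{ off the path}}\langle h_v,w\rangle f_v.
\]
On $S$ this equals $\lambda\sigma$. On a block at level $l$ off the path, its entries have modulus at most $\frac58\lambda+\frac12\lambda\sqrt{k_{l+1}/k_l}<\lambda$.

It remains to check that $\beta+\Delta$ has signs $\sigma$ on $S$. The first two terms of \eqref{eq:cand} together have entries of modulus at most $2\lambda+\lambda/4<3\lambda$. On $v_0$ the third term vanishes, so $\beta+\Delta>0$ there. On $v_l$ with $l\ge1$, the third term has signs $\sigma$, and its entries have modulus at least
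\[
\frac14\cdot\frac{\lambda\sqrt{k_{l-1}}}8\cdot\frac1{4\sqrt{k_l}}=8\lambda.
\]
Thus $\sigma_j\Delta_j\ge5\lambda$ on $v_l$. So \eqref{eq:cand} solves \eqref{eq:pop}. Since $\sigma_\star=1$, the claim follows.

\medskip
\noindent\textbf{Overall bound.} Take the direct sum of the loop models for all scales $\lambda_0=2^{-m}/s$, $m\ge0$, that are at least $(s^{\log s}/p)^{1/2}$. The model at scale $\lambda_0$ has at most $(T+1)Ps+3rP\le(T+4)P\lambda_0^{-2}$ coordinates. By \eqref{eq:P}, for large $s$ the total is at most $\frac43(T+4)P\,p/s^{\log s}\le p$. Add white noise coordinates to reach dimension $p$.

Each $\lambda$ in the stated range lies in $[\lambda_0/2,\lambda_0]$ for one of these scales. Apply Lemma \ref{lem:loop} to that summand with $\mu=\lambda$. For large $s$ and an absolute constant $c>0$,
\[
G\ge\tfrac1{51}\sqrt{P/s}\ge\exp(c\log^2s),\qquad\log n_0+3\log s\le3\ell.
\]
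Moreover, $\sqrt s\,\lambda\ell\le(\log^2s+\log s)/\sqrt s$ for $\lambda\le1/s$, and this tends to zero. So for large $s$ the right side of \eqref{eq:loop} is at least $c\log^3s/(4\ell)$. Also $\|\hat A-A\|_2\ge G-1$. This proves both bounds. \hfill$\square$

\medskip
\noindent\textbf{Corollary \ref{cor:N}(b).} For large $c_4$, Lemma \ref{lem:prob} applies and $\lambda\le1/s$. Also $\lambda^2\ge1/N\ge s^{\log s}/p$. Take $c_5=c_2/2$. For large $s$,
\[
\ell\le\log^2s+\tfrac12\log\frac N{\log p}\le c_5\,\frac{\log^3s}{1-\rho}.
\]
Theorem \ref{thm:lasso}(b) then gives $\spr(\hat A)\ge\rho e^{2(1-\rho)}>1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:thresh}(b)}

Put $\tau=\lambda$ in case (i) and $\tau=16\sqrt s\,\lambda$ in case (ii). Fix a scale $\lambda_0\le s^{-2}$, and let $\tau_0$ be the corresponding value of $\tau$. Let $J=O$ be a vector space over $\mathbb F_{16}$ with $k\in(s/16,s]$ elements, and let $C_J=I$. For each hyperplane $H$, let $W$ contain $r=\lfloor1/(4k\tau_0^2)\rfloor$ copies of
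\[
\beta=\tfrac3{16}\,\tau_0\,(16\cdot\mathbf 1_H-\mathbf 1_J).
\]
By \eqref{eq:h}, these vectors are orthogonal, sum to zero and have norm at most $\tau_0\sqrt k$. For large $s$ we have $r\ge1$. This is an amplifier with $1/(128\tau_0^2)\le n_0\le1/(60\tau_0^2)$.

Let $\lambda\in[\lambda_0/2,\lambda_0]$. The Lasso fit is $\soft_\lambda(\beta+\zeta)$. On $H$ it is at least $\frac{45}{16}\tau-\frac{13}8\lambda>\tau$. Off $H$ we have $|\beta_j|\le\frac38\tau$. There the fit is zero in case (i), while in case (ii) it has modulus at most $|\beta_j|$ and is removed. For large $s$ we have $\tau<1/(4\sqrt s)$. So Lemma \ref{lem:loop} applies with $\mu=\tau\sqrt k/16$, which gives $G\ge c\sqrt s$ for an absolute $c>0$.

Since $\log n_0\le2\log(1/\lambda)\le2(1-\varepsilon)\ell_*$, the right side of \eqref{eq:loop} is at least
\[
\frac{\log s\,\log(c\sqrt s)}{2(1-\varepsilon)\ell_*+3\log s}-8s^{-3/2}=\frac{\log(1/\rho)}{1-\varepsilon}-o(1).
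\]
This exceeds $\log(1/\rho)$ for large $s$, so the fit is explosive.

To cover all $\lambda$ at once, take the direct sum over the scales $\lambda_0=2^{-m}s^{-2}\ge p^{-1/2}$. Each summand has at most $k+3n_0\le0.3\,\lambda_0^{-2}$ coordinates, so the total is at most $0.4\,p$. Add white noise coordinates to reach dimension $p$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:norm}(b)}

Put $n_0=\lfloor p/20\rfloor$. Let $J$ consist of a variable $\star$ and $n_0$ disjoint sets of $16$ variables. Take $O=\{\star\}$ and $C_J=I$. For each of the $n_0$ sets, let $W$ have the row $\frac1{32}(1,\ldots,1,-15)$ supported on that set. These rows have norm $\sqrt{240}/32<1/2$, so this is an amplifier. Its loop model has at most $18n_0+2\le p$ coordinates, and we add white noise coordinates to reach dimension $p$.

With $\gamma=1/64$, define $R(u)=\|Lu\|_1$, where
\[
(Lu)_\star=u_\star+\gamma\sum_{j\in J\setminus\{\star\}}u_j,\qquad(Lu)_j=u_j\quad(j\ne\star).
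\]
Then $|R(u)-\|u\|_1|\le\|u\|_1/64$. Every true row $\beta$ satisfies $L\beta=\beta$, and its support $S$ does not contain $\star$. Hence $R(\beta+u)\ge R(\beta)+R(u)-2\|u_S\|_1$, and $R$ is $s$-compatible.

Let $\beta$ be a row of $W$, with support $S$ and signs $\sigma$. Since $R^*(\zeta)\le\frac58\lambda$, we can write $\zeta=L^T\omega$ with $\|\omega\|_\infty\le\frac58\lambda$. Relation \eqref{eq:pop} becomes
\begin{align}
\label{eq:spread}
\Delta=L^T(\omega-\lambda y),\qquad y\in\partial\|\cdot\|_1(\beta+L\Delta).
\end{align}
Put
\[
\nu=\frac\gamma{1+16\gamma^2}\sum_{j\in S}(\lambda\sigma_j-\omega_j).
\]
The sum lies in $[4\lambda,24\lambda]$, so $\lambda/17\le\nu\le\frac38\lambda$. On $J$, define
\[
(\Delta_j,\ \lambda y_j)=
\begin{cases}
(\nu,\ \omega_\star-\nu), & j=\star,\\
(\omega_j-\lambda\sigma_j+\gamma\nu,\ \lambda\sigma_j), & j\in S,\\
(0,\ \omega_j+\gamma\nu), & \text{otherwise}.
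\end{cases}
\]
The equation in \eqref{eq:spread} holds, and $\|y\|_\infty\le1$. The choice of $\nu$ gives $(L\Delta)_\star=0$, so $\beta+L\Delta$ is supported on $S$. Its signs there are $\sigma$, because $|\Delta_j|<2\lambda<1/32$. Thus \eqref{eq:spread} holds, and every fitted leaf row has an entry of at least $\lambda/17$ at $\star$.

Apply Lemma \ref{lem:loop} with $G=\lambda\sqrt{n_0}/51\ge c\,p^{(1-\alpha)/2+\varepsilon}$. As $p\to\infty$, the right side of \eqref{eq:loop} is at least
\[
\Big(\frac{1-\alpha}2+\varepsilon\Big)\log s-\frac{8\varepsilon}{\sqrt s}-o(1)\ \ge\ \log\frac1\rho+\varepsilon(\log16-2)-o(1).
\]
This exceeds $\log(1/\rho)$ for large $p$, so the fit is explosive. \hfill$\square$

\end{document}
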